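\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\cleq}{\preceq_{\mathrm{c}}}
\newcommand{\USC}{\mathrm{USC}_L}
\newcommand{\CVX}{\mathrm{CVX}_L}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\underline{\textit{Step #1.}}}

\title{A Short Proof of Duality for\\ Bid--Ask Martingale Optimal Transport}
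\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bid--Ask Martingale Optimal Transport (BAMOT) maximizes the expected payoff of
a claim over martingales whose marginals are bounded above and below in convex
order. Liang, Nutz, Sheng and Tissot-Daguette proved that, for upper
semicontinuous claims of linear growth, the maximum is attained and equals the
superhedging cost. We give a short, self-contained proof of this theorem for any
number of maturities. Separation in Euclidean space produces finitely supported
measures that nearly satisfy finitely many constraints, and any weak limit point
of them is an optimal model. The argument uses no transport duality, no minimax
or representation theorem, and no approximation of the claim. Strassen's theorem
is not needed either; on the half-line, it follows as a special case.
\end{abstract}

\section{Introduction}

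Martingale Optimal Transport (MOT) \cite{BHLP,GHLT} bounds the price of a claim
$h(X_1,\dots,X_N)$ by optimizing over all martingales that reproduce the prices
of calls on the asset $X$. If calls are bought at an ask price and sold at a
lower bid price, the law of $X_i$ is only known to lie between two measures
$\mu_i^\rb$ and $\mu_i^\ra$ in convex order. This is the Bid--Ask MOT (BAMOT)
problem of Liang, Nutz, Sheng and Tissot-Daguette \cite{LNST}. Their main result
\cite[Theorem~3.4]{LNST} states that the largest model price $P(h)$ is attained
and equals the superhedging cost $D(h)$.

The proof in \cite{LNST} has two layers. A single maturity is treated by a
Hahn--Banach extension, a tightness estimate, the Riesz representation theorem,
and a regularization of the claim. Several maturities are then reached by Sion's
minimax theorem and the MOT duality of \cite{BHLP}, which itself rests on
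Kantorovich duality, another minimax argument, and another regularization.
Strassen's theorem \cite{Strassen} ensures that a calibrated model exists.

\subsection{Contributions}

We prove the same theorem by one direct argument. Calibrated martingale measures
are characterized by countably many inequalities $\E_\Q[g_k]\le0$, $k\ge1$,
where each $g_k$ is the net payoff of an elementary trade. Let $d$ be the cost
of superhedging $h$ with these trades, and add $g_0=d-h$ to the list. Since $d$
cannot be lowered, separation in $\R^{n+1}$ yields a finitely supported
probability measure $\Q_n$ with
\[
  \E_{\Q_n}[g_k]<1/n,\qquad k=0,\dots,n.
\]
The ask prices of calls control the tails of $\Q_n$, so a weak limit point
satisfies $\E_\Q[g_k]\le0$ for all $k\ge0$. It is thus a calibrated martingale
measure under which $h$ is worth at least $d$.

Feasibility, duality and attainment are obtained together. Because the
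separating hyperplane is a portfolio, no linear functional has to be identified
with a measure. The regularity of $h$ matters only in the passage to the limit,
where upper semicontinuity is exactly what is required.

\subsection{Related Literature}

Superhedging under bid--ask spreads was studied in general frameworks before
\cite{LNST}. Dolinsky and Soner \cite{DS} price static positions by a sublinear
operator. Cheridito, Kupper and Tangpi \cite[Section~3.1.3]{CKT} allow for bid
and ask prices of calls at all strikes and dates. Their result implies the
BAMOT duality once weak duality and absence of arbitrage have been checked. It
relies on the representation of increasing convex functionals on function
spaces (see also \cite{CKT21}), with a further step from continuous to
semicontinuous claims. The recent duality under price impact in \cite{BDHN}
follows \cite{BHLP} in combining transport duality with a minimax theorem.

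Closest to our proof in outline is that of Acciaio, Beiglb\"ock, Penkner and
Schachermayer \cite{ABPS}. From it we take two ideas: treating the claim as one
more constraint, and passing from finitely many constraints to all of them by
compactness. In \cite{ABPS}, the finite problem is solved exactly, by separation
in a weighted Banach space. This calls for an option with superlinear growth and
produces a measure on the Stone--\v{C}ech compactification, whose singular part
must be removed. Semicontinuous claims are handled afterwards by approximation.
Tolerating an error of $1/n$ lets us dispense with these steps.

The underlying principle belongs to the classical theory of moment problems.
Separating the convex hull of a moment curve is the geometric method of
Kemperman \cite{Kem68}. In \cite[Section~2]{Kem72}, he gives a general
solvability criterion for infinitely many inequalities involving lower
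semicontinuous functions that dominate each other at infinity. Steps~2 and~3
below prove a statement of this type from scratch. We claim novelty neither for
that principle nor for the theorem; our contribution is the short, complete
derivation.

\subsection{Notation}

We set $[N]=\{1,\dots,N\}$ and $\|x\|=x_1+\dots+x_N$ for $x\in\R_+^N$. A
function $f:\R_+^N\to\R$ has \emph{linear growth} if
$\|f\|_L:=\sup_x|f(x)|/(1+\|x\|)$ is finite. The upper semicontinuous functions
of linear growth form the set $\USC(\R_+^N)$, and the convex functions of linear
growth on $\R_+$ form the set $\CVX$. Both $\mu(f)$ and $\E_\mu[f]$ stand for
$\int f\,\mathrm{d}\mu$.

The set of probability measures on $\R_+$ with finite mean is denoted by
$\cP_1$. The \emph{call function} of $\mu\in\cP_1$ is
$c_\mu(K)=\int(y-K)^+\mu(\mathrm{d}y)$, $K\ge0$. It is convex, nonincreasing and
$1$-Lipschitz, it vanishes at infinity, and $c_\mu(0)$ is the mean of $\mu$. The
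\emph{convex order} $\mu\cleq\nu$ means that $\mu(\psi)\le\nu(\psi)$ for every
$\psi\in\CVX$.

\paragraph{Organization}
Section~\ref{sec:setting} recalls the two optimization problems,
Section~\ref{sec:duality} proves the theorem, and Section~\ref{sec:conclusion}
concludes. Two textbook facts on call functions are verified in
Appendix~\ref{app}.

\section{Bid--Ask MOT}\label{sec:setting}

The setting is that of \cite[Section~2]{LNST}, with $N\ge1$ maturities, a spot
price $x_0\in\R_+$, and zero carry.

\subsection{Bid and Ask Marginals}

The following is in force throughout. It is \cite[Assumption~2.1]{LNST},
together with the convention of that paper that all marginals match the forward
price $x_0$.

\begin{assumption}\label{asm}
The measures $\mu_i^\rb,\mu_i^\ra\in\cP_1$, $i\in[N]$, have mean $x_0$, and
$\mu_i^\rb\cleq\mu_j^\ra$ whenever $i\le j$.
\end{assumption}

We write $c_i^\rb$ and $c_i^\ra$ for the call functions of $\mu_i^\rb$ and
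$\mu_i^\ra$.

\subsection{Primal (Measure) Problem}

Let $X_1,\dots,X_N$ be the coordinates on $\R_+^N$, let $X_0=x_0$, and let
$\cF_i=\sigma(X_0,\dots,X_i)$. The set $\cQ(\mu^\rb,\mu^\ra)$ consists of the
probability measures $\Q$ on $\R_+^N$ under which $(X_i)_{0\le i\le N}$ is a
martingale and the law $\mu_i^\Q$ of $X_i$ satisfies
$\mu_i^\rb\cleq\mu_i^\Q\cleq\mu_i^\ra$ for each $i\in[N]$. The primal value of
$h\in\USC(\R_+^N)$ is
\[
  P(h)=\sup_{\Q\in\cQ(\mu^\rb,\mu^\ra)}\E_\Q[h].
\]

\subsection{Dual (Portfolio) Problem}

A static position is a vector $\psi^{\rb,\ra}=(\psi^\ra,\psi^\rb)\in\CVX^{2N}$.
It pays $\psi_i:=\psi_i^\ra-\psi_i^\rb$ at the $i$-th maturity, and its price is
\[
  \cost(\psi^{\rb,\ra})
  =\sum_{i=1}^N\big(\mu_i^\ra(\psi_i^\ra)-\mu_i^\rb(\psi_i^\rb)\big).
\]
By the definition of convex order,
\begin{equation}\label{eq:cost}
  \sum_{i=1}^N\nu_i(\psi_i)\le\cost(\psi^{\rb,\ra})
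  \qquad\text{if }\ \mu_i^\rb\cleq\nu_i\cleq\mu_i^\ra\ \text{ for all }i\in[N].
\end{equation}
We write $\psi^{\rb,\ra}\in\Psi^{\rb,\ra}(h)$ if there are measurable, possibly
unbounded, functions $\Delta_i:\R_+^i\to\R$ with
\begin{equation}\label{eq:hedge}
  \sum_{i=1}^N\psi_i(x_i)
  +\sum_{i=1}^{N-1}\Delta_i(x_1,\dots,x_i)(x_{i+1}-x_i)\ge h(x),
  \qquad x\in\R_+^N.
\end{equation}
The dual value is
\[
  D(h)=\inf_{\psi^{\rb,\ra}\in\Psi^{\rb,\ra}(h)}\cost(\psi^{\rb,\ra}).
\]

\section{Duality}\label{sec:duality}

We begin with the easy inequality. Its proof is the usual localization argument
for martingale transforms (cf.\ \cite{JS}).

\begin{lemma}[Weak Duality]\label{lem:weak}
Every $h\in\USC(\R_+^N)$ satisfies $P(h)\le D(h)$.
\end{lemma}

\begin{proof}
Take $\Q\in\cQ(\mu^\rb,\mu^\ra)$ and a hedge as in \eqref{eq:hedge}. Put
$Y=h-\sum_i\psi_i(X_i)$, which is integrable, and
$G_k=\sum_{i<k}\Delta_i\cdot(X_{i+1}-X_i)$. We claim that
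$G_k\ge\E_\Q[Y\mid\cF_k]$ a.s.\ for $k=N,\dots,1$. For $k=N$, this is
\eqref{eq:hedge}. Suppose it holds for $k+1$, and let
$A=\{|G_k|+|\Delta_k|\le m\}\in\cF_k$. Then $\one_AG_{k+1}$ is integrable and
\[
  \one_AG_k=\E_\Q[\one_AG_{k+1}\mid\cF_k]\ge\one_A\,\E_\Q[Y\mid\cF_k].
\]
Letting $m\to\infty$ proves the claim. As $G_1=0$, we obtain $\E_\Q[Y]\le0$, and
\eqref{eq:cost} with $\nu_i=\mu_i^\Q$ gives
$\E_\Q[h]\le\cost(\psi^{\rb,\ra})$.
\end{proof}

\subsection{Absence of Arbitrage}

Next, we check that $D(h)>-\infty$. One could deduce this from
Lemma~\ref{lem:weak} and Strassen's theorem, but a direct proof takes only a few
lines. It uses the upper envelope of the bid marginals from
\cite[Remark~2.3]{LNST}, and the functions $u_i$ below are in the spirit of the
envelope arguments in \cite{BN,Strassen}.

\begin{lemma}[No Arbitrage]\label{lem:NA}
We have $D(0)\ge0$, and $D(h)>-\infty$ for every $h\in\USC(\R_+^N)$.
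\end{lemma}

\begin{proof}
By Lemma~\ref{lem:calls}, $\max_{j\le i}c_j^\rb$ is the call function of some
$\nu_i\in\cP_1$, and $\nu_1\cleq\dots\cleq\nu_N$. The same lemma and
Assumption~\ref{asm} give $\mu_i^\rb\cleq\nu_i\cleq\mu_i^\ra$.

Suppose that \eqref{eq:hedge} holds with $h=0$. For $i\in[N]$, define the
accumulated gain and the worst loss given the current price by
\[
  V_i(x_1,\dots,x_i)=\sum_{j<i}\big(\psi_j(x_j)
     +\Delta_j(x_1,\dots,x_j)(x_{j+1}-x_j)\big),
\]
\[
  u_i(y)=\sup_{x_1,\dots,x_{i-1}\ge0}\big(-V_i(x_1,\dots,x_{i-1},y)\big).
\]
Thus $u_1=0$, and we set $u_{N+1}=0$. Each $u_i$ is a supremum of affine
functions, hence convex, and
\begin{equation}\label{eq:u}
  u_i\le\psi_i+u_{i+1},\qquad i\in[N].
\end{equation}
For $i=N$, this is \eqref{eq:hedge}. For $i<N$, it follows from
$V_{i+1}(\dots,y,y)=V_i(\dots,y)+\psi_i(y)$. Iterating \eqref{eq:u} gives
$-\sum_{j<i}\psi_j\le u_i\le\sum_{j\ge i}\psi_j$, so that $u_i\in\CVX$. By
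\eqref{eq:cost} and \eqref{eq:u},
\[
  \cost(\psi^{\rb,\ra})\ge\sum_{i=1}^N\nu_i(u_i-u_{i+1})
  =\sum_{i=2}^N\big(\nu_i(u_i)-\nu_{i-1}(u_i)\big)\ge0.
\]
Hence $D(0)\ge0$. For general $h$, adding $y\mapsto\|h\|_L(1+y)$ to each
$\psi_i^\ra$ turns a superhedge of $h$ into a superhedge of $0$. Therefore
$D(h)\ge-N\|h\|_L(1+x_0)$.
\end{proof}

\subsection{Strong Duality}

Beyond basic integration theory, we use three standard facts; see
\cite[Chapters~4 and~5]{Kallenberg} for the last two.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:sep} If $A,B\subset\R^m$ are nonempty, disjoint and convex, there
is $\lambda\ne0$ such that $\lambda\cdot y\ge\lambda\cdot z$ for all $y\in A$
and $z\in B$.
\item\label{F:weak} A sequence of probability measures $\Q_n$ on $\R_+^N$ with
bounded first moments has a subsequence converging weakly to a probability
measure $\Q$. Along it, $\Q(f)\le\liminf\Q_n(f)$ for every lower semicontinuous
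$f$ that is bounded from below.
\item\label{F:laplace} A finite measure on $\R_+^m$ is determined by its Laplace
transform.
\end{enumerate}

\begin{theorem}[{Strong Duality, \cite[Theorem~3.4]{LNST}}]\label{thm:main}
Let $h\in\USC(\R_+^N)$. Then $P(h)=D(h)$, and there is
$\Q^\star\in\cQ(\mu^\rb,\mu^\ra)$ with $\E_{\Q^\star}[h]=P(h)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weak}, it suffices to find $\Q^\star\in\cQ(\mu^\rb,\mu^\ra)$
with $\Q^\star(h)\ge D(h)$.

\step{1} We list the constraints. Let $g_1,g_2,\dots$ enumerate the functions
\begin{align}
  &(x_i-K)^+-c_i^\ra(K)\quad\text{and}\quad c_i^\rb(K)-(x_i-K)^+,
     && i\in[N],\label{eq:static}\\
  &\pm e^{-(q_1x_1+\dots+q_ix_i)}\,(x_{i+1}-x_i),
     && 1\le i<N,\label{eq:dynamic}
\end{align}
where $K,q_1,\dots,q_i\ge0$ are rational. Let $\cG$ be the set of their finite
linear combinations with nonnegative coefficients, and put
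\[
  d=\inf\{a\in\R\mid a+g\ge h\text{ for some }g\in\cG\}.
\]
Each $a+g$ is the left-hand side of \eqref{eq:hedge} for a hedge of cost $a$:
collect the terms $(x_i-K)^+-c_i^\ra(K)$ in $\psi_i^\ra$ and the terms
$(x_i-K)^+-c_i^\rb(K)$ in $\psi_i^\rb$, and add $a$ to $\psi_1^\ra$. Hence
$d\ge D(h)>-\infty$ by Lemma~\ref{lem:NA}. Taking $K=0$ shows that
$x_i-x_0\in\cG$, so $d\le\|h\|_L(1+Nx_0)<\infty$. We may thus define
\[
  g_0=d-h.
\]
All the functions $g_k$, $k\ge0$, are lower semicontinuous with linear growth.

\step{2} We show that for every $n\ge1$ there is a finitely supported
probability measure $\Q_n$ with
\begin{equation}\label{eq:approx}
  \Q_n(g_k)<1/n,\qquad k=0,\dots,n.
\end{equation}
If not, the convex hull of $\{(g_0(x),\dots,g_n(x))\mid x\in\R_+^N\}$ is
disjoint from $B=(-\infty,1/n)^{n+1}$. By \ref{F:sep}, some $\lambda\ne0$
satisfies $\sum_{k=0}^n\lambda_kg_k(x)\ge\lambda\cdot z$ for all $x\in\R_+^N$
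and $z\in B$. Letting $z_k\to-\infty$ shows that $\lambda_k\ge0$, so we may
assume $\sum_k\lambda_k=1$. Letting $z\to(1/n,\dots,1/n)$ then gives
\[
  \lambda_0h\le\lambda_0d-1/n+g,
  \qquad\text{where }g=\sum_{k=1}^n\lambda_kg_k\in\cG.
\]
Choose $a\in[d,d+1/n)$ and $g'\in\cG$ with $h\le a+g'$. Adding $1-\lambda_0$
times this inequality to the previous one yields
\[
  h\le(a-1/n)+g+(1-\lambda_0)g'.
\]
As $a-1/n<d$, this contradicts the definition of $d$.

\step{3} We pass to the limit. For an integer $K\ge0$, let
$r_K(x)=\sum_i(x_i-K)^+$ and $\rho(K)=\sum_ic_i^\ra(K)$. By \eqref{eq:static}
and \eqref{eq:approx},
\begin{equation}\label{eq:tail}
  \limsup_{n\to\infty}\Q_n(r_K)\le\rho(K).
\end{equation}
Since $r_0(x)=\|x\|$, the first moments of $(\Q_n)$ are bounded. By
\ref{F:weak}, a subsequence converges weakly to some $\Q^\star$ with
$\Q^\star(r_0)<\infty$. In particular, every $g_k$ is $\Q^\star$-integrable.

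Fix $k\ge0$ and let $C=\|g_k\|_L$. As $\|x\|\le NK+r_K(x)$, the lower
semicontinuous function $g_k+Cr_K$ is bounded from below by $-C(1+NK)$. Along
the subsequence, \ref{F:weak}, \eqref{eq:approx} and \eqref{eq:tail} give
\[
  \Q^\star(g_k)\le\Q^\star(g_k+Cr_K)\le\liminf_n\Q_n(g_k+Cr_K)\le C\rho(K).
\]
Since $\rho(K)\to0$ as $K\to\infty$, we conclude that
\begin{equation}\label{eq:all}
  \Q^\star(g_k)\le0\qquad\text{for all }k\ge0.
\end{equation}

\step{4} We read off the result from \eqref{eq:all}. The functions
\eqref{eq:static} give
\[
  c_i^\rb(K)\le\E_{\Q^\star}[(X_i-K)^+]\le c_i^\ra(K)
\]
for rational $K\ge0$, and by continuity for all $K\ge0$. With $K=0$, we see that
each $X_i$ has mean $x_0$. Thus $\mu_i^\rb\cleq\mu_i^{\Q^\star}\cleq\mu_i^\ra$
by Lemma~\ref{lem:calls}(i). The functions \eqref{eq:dynamic} show that, for
$1\le i<N$, the finite measures
\[
  A\mapsto\E_{\Q^\star}[X_{i+1}\one_A(X_1,\dots,X_i)]
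  \quad\text{and}\quad
  A\mapsto\E_{\Q^\star}[X_i\one_A(X_1,\dots,X_i)]
\]
on $\R_+^i$ have the same Laplace transform at rational points, and by
continuity on all of $\R_+^i$. They coincide by \ref{F:laplace}; that is,
$\E_{\Q^\star}[X_{i+1}\mid\cF_i]=X_i$. Together with $\E_{\Q^\star}[X_1]=x_0$,
this proves $\Q^\star\in\cQ(\mu^\rb,\mu^\ra)$. Finally, \eqref{eq:all} for $k=0$
reads $\Q^\star(h)\ge d$, and $d\ge D(h)$ by Step~1.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item The proof gives $d=D(h)$. The dual value is therefore unchanged if one
only allows cash, finitely many calls with rational strikes, and bounded smooth
delta hedges. See \cite[Section~1.5]{BHLP} for the frictionless counterpart.
\item For $N=1$, the family \eqref{eq:dynamic} is empty, and we recover
\cite[Theorem~3.2]{LNST}. For $\mu^\rb=\mu^\ra$, we obtain Strassen's theorem
for finitely many marginals on $\R_+$, as well as the MOT duality of \cite{BHLP}
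for claims in $\USC(\R_+^N)$.
\end{enumerate}
\end{remark}

\begin{remark}[Signed bid measures]
The proof also covers the extension in \cite[Remark~3.5]{LNST}. There,
$\mu_i^\rb$ is a signed measure with mass one, mean $x_0$ and
$\int(1+y)\,|\mu_i^\rb|(\mathrm{d}y)<\infty$. Assumption~\ref{asm} is replaced
by a feasibility condition, which supplies probability measures
$\nu_1\cleq\dots\cleq\nu_N$ with $\mu_i^\rb\cleq\nu_i\cleq\mu_i^\ra$. These can
be used in Lemma~\ref{lem:NA}. Nothing else changes, because $c_i^\rb$ is still
continuous and the proof of Lemma~\ref{lem:calls}(i) applies to such a signed
measure.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Strong duality and primal attainment in BAMOT follow from a separating
hyperplane in finite dimensions and a single weak limit. The ordering of the bid
and ask marginals serves only to make the superhedging cost finite. The decay of
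the ask prices at large strikes is what carries the constraints, including the
one given by the claim, over to the limit.

\appendix

\section{Technical Results and Proofs}\label{app}

The following facts are classical; see \cite[Theorem~3.A.1]{SS} for (i).

\begin{lemma}\label{lem:calls}
Let $\mu,\nu\in\cP_1$ have the same mean.
\begin{enumerate}[label=(\roman*)]
\item We have $\mu\cleq\nu$ if and only if $c_\mu\le c_\nu$.
\item The function $\max(c_\mu,c_\nu)$ is the call function of a measure in
$\cP_1$ with that mean.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} Call payoffs belong to $\CVX$, which gives one direction.
Conversely, let $c_\mu\le c_\nu$ and $\psi\in\CVX$. The linear interpolation
$\psi^n$ of $\psi$ at the nodes $k/n$, $k\ge0$, is an affine function plus
$\sum_{k\ge1}a_k(y-k/n)^+$ with $a_k\ge0$. Integrating term by term gives
$\mu(\psi^n)\le\nu(\psi^n)$. Moreover, $\|\psi^n\|_L\le\|\psi\|_L$, and
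$\psi^n\to\psi$ pointwise because $0$ is a node and $\psi$ is continuous on
$(0,\infty)$. Dominated convergence yields $\mu(\psi)\le\nu(\psi)$.

\textit{(ii)} The function $c=\max(c_\mu,c_\nu)$ is convex, nonincreasing and
$1$-Lipschitz, and it vanishes at infinity. If $\partial^+c$ denotes its right
derivative, then $-\partial^+c$ is right-continuous, takes values in $[0,1]$,
and decreases to $0$. Hence $-\partial^+c(y)=\eta((y,\infty))$ for a probability
measure $\eta$ on $\R_+$, and
$c_\eta(K)=\int_K^\infty\eta((y,\infty))\,\mathrm{d}y=c(K)$. The mean of $\eta$
is $c(0)$.
\end{proof}

\end{document}
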